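\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ua}{\overline{\alpha}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Stateless Distributed $\alpha$-Fair Packing in $\widetilde O(1/\eps)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stateless distributed algorithm, an agent keeps nothing but its own allocation, reacts only to the slacks of its constraints, and has no global clock. Mara\v{s}evi\'c, Stein, and Zussman gave such an algorithm for weighted $\alpha$-fair packing, with a convergence time of $\eps^{-5}$ times the fourth power of a logarithm. The faster algorithms published since then are analyzed for synchronous rounds and a prescribed starting point. We show that \emph{for every fixed $\alpha>0$, a stateless algorithm converges in $O(\eps^{-1}L^2)$ rounds} from any initial state, under asynchronous updates at a common speed and bounded feedback delays. Here $L$ is logarithmic in $1/\eps$, the row and column sparsity of the constraint matrix, and the spread of the normalized weights. It does not otherwise depend on the size of the instance. When updates are simultaneous, a second memoryless rule restores feasibility in one round and converges in $O(\eps^{-1}L\ln(L/\eps))$ rounds, uniformly over all $\alpha\ge1$. We also prove that the linear convergence rate of this rule is optimal, up to a constant factor, among differentiable memoryless rules that respond monotonically to congestion.
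\end{abstract}

\section{Introduction}\label{sec:intro}

Sharing link capacities among flows and sharing machines among jobs are both problems of allocating resources fairly under positive linear constraints. A standard formulation \cite{KMT,MW} is the \emph{weighted $\alpha$-fair packing problem}
\[
(P_\alpha)\qquad \max\Big\{p_\alpha(x)=\sum_{j=1}^n w_jf_\alpha(x_j):\ Ax\le\one,\ x\ge0\Big\},\qquad
f_\alpha(x_j)=\begin{cases}\ln x_j,&\alpha=1,\\[2pt] \dfrac{x_j^{1-\alpha}}{1-\alpha},&\alpha\ne1,\end{cases}
\]
where $A$ is a non-negative $m\times n$ matrix and the weights $w_j$ are positive. The case $\alpha=0$ is a packing linear program (LP), $\alpha=1$ is proportional fairness, and larger values of $\alpha$ give more priority to the agents who receive least.

In a network, agents come and go, their clocks are not aligned, and feedback arrives late. This motivates the \emph{stateless} algorithms of Awerbuch and Khandekar \cite{AK}. Each agent repeatedly applies one fixed rule to its own variable and the slacks it observes, and the system must converge from whatever state it is in. Mara\v{s}evi\'c, Stein, and Zussman \cite{MSZ} gave a stateless algorithm for $(P_\alpha)$. For fixed $\alpha$, their main theorem bounds its convergence time by $O(\eps^{-5}L_0^4)$ rounds, where $L_0=\ln(R_wmnA_{\max}/\eps)$, $R_w$ is the ratio of the extreme weights, and the non-zero entries of $A$ lie in $[1,A_{\max}]$. Later work \cite{DFO,CMP} improved the dependence on $\eps$, but outside the stateless model.

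\paragraph{Our Results.}
We reduce the dependence on $\eps$ from $\eps^{-5}$ to $\eps^{-1}$ within the stateless model. Let $\Delta$ bound the number of non-zero entries in any row or column of $A$. Let $\omega$ bound the ratio of the largest weight to the average weight after the normalization in Section~\ref{sec:prelim}. Set
\[
\ua=\max\{\alpha,1\},\qquad \la=\min\{\alpha,1\},\qquad L=\ln(8\Delta/\eps)+(\ln\omega)/\ua .
\]
With the global parameters used in \cite{MSZ}, one can always take $L=O(L_0)$.

\begin{theorem}[Main Result]\label{thm:main}
For every fixed $\alpha>0$ there is a stateless distributed algorithm for $(P_\alpha)$ that, from any initial state and under asynchronous updates at a common speed, holds a feasible $\eps$-approximate solution at all times after $O(\eps^{-1}L^2)$ rounds. A delay bound of $D$ rounds on the feedback multiplies this time by $D$.

If the updates are simultaneous and the feedback is current, another memoryless rule is feasible after one round and $\eps$-approximate after $O(\eps^{-1}L\ln(L/\eps))$ rounds, with the same constant for all $\alpha\ge1$.
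\end{theorem}

Theorems~\ref{thm:sync} and~\ref{thm:async} give the dependence on $\alpha$, which has no singularity at $\alpha=1$. We also prove the following.
\begin{itemize}
\item For weights in a sufficiently wide range $[1,R]$, no differentiable memoryless rule that is monotone in the congestion contracts towards its fixed point by a factor better than $1-O(\alpha\eps/\ln R)$ per round, even with four agents and one constraint. Our simultaneous rule matches this in $\alpha$, $\eps$, and $R$ (Theorem~\ref{thm:lower}).
\item For all $\alpha\in[0,1]$, including packing LPs, the asynchronous algorithm needs $O(D\eps^{-2}L^3)$ rounds (Lemma~\ref{lem:small}).
\item For fixed $\alpha>0$, after $\widetilde O(1/\eps)$ simultaneous rounds the allocation is \emph{exactly} $\alpha$-fair for an instance whose weights and capacities are within $1\pm\eps$ of the given ones (Lemma~\ref{lem:exact}). Unlike a bound on the objective, this says something about every agent.
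\end{itemize}

\paragraph{The algorithm and dual variables.}
The price of a constraint is a high power of its load. Agent $j$ computes the ratio $\xi_j$ of the price it pays to its marginal utility. In the \emph{full step}, it multiplies $x_j$ by a fixed negative power of $\xi_j$, with no dead zone and no limit on the step length. In the \emph{damped step}, used for asynchronous updates, the change of $\ln x_j$ is capped.

\paragraph{Convergence argument.}
The analysis in \cite{MSZ} counts the rounds in which a potential rises substantially. We instead show that a distance to the equilibrium $\hat x$ of the dynamics shrinks geometrically. For the full step, the distance is the logarithm of the power mean of order $\alpha$ of the ratios $\hat x_j/x_j$. The key fact is that after one step from any positive state, the agents' total payment is at most its equilibrium value. H\"older's inequality then gives the contraction. For the damped step, non-negativity of $A$ lets us charge the errors from stale feedback to recent progress, with no loss in the dimension.

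\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Paper}&\textbf{Range}&\textbf{Rounds}&\textbf{Any start}&\textbf{Asynchronous}\\\hline
\cite{MSZ}&$0<\alpha\le1$&$O(\eps^{-5}L_0^4)$&yes&yes\\
&$\alpha>1$&$O(\eps^{-4}L_0^2)$&yes&yes\\\hline
\cite{DFO}&$\alpha<1$&$O(\eps^{-2}L_0^2)$&no&no\\
&$\alpha=1$&$O(\eps^{-2}L_0^3)$&no&no\\
&$\alpha>1$&$O(\eps^{-1}L_0^2)$&no&no\\\hline
\cite{CMP}&$\alpha=1$, $w=\one$&$O\big(\eps^{-1}\ln^2(mn/\eps)\ln(\ln(mn)/\eps)\big)$&no&no\\\hline
Damped step&$\alpha>0$&$O(\eps^{-1}L^2)$&yes&yes, with delays\\
Full step&$\alpha>0$&$O(\eps^{-1}L\ln(L/\eps))$&yes&no\\\hline
\end{tabular}
\caption{Guarantees for distributed $\alpha$-fair packing with $\alpha$ fixed. For $\alpha=1$ the additive error is $\eps\sum_jw_j$. In the terminology of \cite{AO,MSZ}, the full step is semi-stateless.}\label{tab}
\end{table}

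\paragraph{Relationship to Previous Work.}
Table~\ref{tab} lists the closest results. Diakonikolas, Fazel, and Orecchia \cite{DFO} obtain $\widetilde O(\eps^{-2})$ rounds for $\alpha\le1$, and $\widetilde O(\eps^{-1})$ rounds for $\alpha>1$ with a factor $\alpha^3$. Criado, Mart\'inez-Rubio, and Pokutta \cite{CMP} obtain $\widetilde O(\eps^{-1})$ for $\alpha=1$ using momentum and a step-size schedule. For $0<\alpha<1$ our bounds improve the exponent of $\eps$ in \cite{DFO} even if statelessness is disregarded.

For packing LPs, the stateless algorithm of \cite{AK} takes $\widetilde O(\eps^{-5})$ rounds. The synchronous algorithm of Allen-Zhu and Orecchia \cite{AO} takes $\widetilde O(\eps^{-3})$ rounds, or $\widetilde O(\eps^{-2})$ with a longer step, as noted in \cite{DK}. Diakonikolas and Kornowski \cite{DK} recently obtained $\widetilde O(\eps^{-1})$ parallel iterations with an algorithm that is not stateless; we do not match that bound at $\alpha=0$. Bounds in terms of degrees rather than network size are known for LPs in the message-passing model \cite{KMW}.

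Several of our ingredients are borrowed. Pricing a constraint by its load, and the associated potential, go back to Kelly, Maulloo, and Tan \cite{KMT}. The power penalty is from \cite{DO,DFO}, and the column normalization is that of \cite{CMP}. The damped step is essentially the truncated gradient step of \cite{AO,DFO}, and combining a gradient inequality with a mirror-descent inequality follows \cite{AO}. We also use relative strong convexity \cite{LFN} and a bounded-delay model in the style of \cite{BT}. The full step has the form of generalized iterative scaling \cite{DR} and of Arimoto's algorithm \cite{Ari}. Linear convergence of related iterations is known for Fisher markets and Augustin means \cite{CCT,CTL}. The lower bound builds on the observation that fair shares have to be communicated through the congestion signal \cite{ZGMP,AAS}.

\paragraph{Organization of the Paper.}
Section~\ref{sec:prelim} fixes the notation and the model, and Section~\ref{sec:alg} states the algorithm. All proofs are in Section~\ref{sec:conv}. Section~\ref{sec:concl} lists open questions.

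\section{Preliminaries}\label{sec:prelim}

\paragraph{Approximate Solutions.}
Throughout, $\eps\in(0,1/2]$, $A$ has no zero row or column, $x^*$ is optimal for $(P_\alpha)$, and $W=\sum_jw_j$. The objective is an increasing function of the power mean
\[
M_\alpha(x)=\Big(\frac1W\sum_jw_jx_j^{1-\alpha}\Big)^{1/(1-\alpha)},
\]
where a power mean of order zero is the geometric mean. We will often use that power means are non-decreasing in their order.

\begin{definition}
A feasible $x$ is \emph{$\eps$-approximate} if $p_\alpha(e^\eps x)\ge p_\alpha(x^*)$, or equivalently, if $M_\alpha(x)\ge e^{-\eps}M_\alpha(x^*)$.
\end{definition}

For $\alpha=1$ this says that $p_1(x^*)-p_1(x)\le\eps W$. For $\alpha\ne1$ it implies that $p_\alpha(x^*)-p_\alpha(x)\le2|1-\alpha|\,\eps\,|p_\alpha(x)|$. Replacing $\eps$ by $\eps/(2\ua)$ therefore gives the approximation guarantee of \cite{MSZ}.

\paragraph{Normalized Form.}
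Let $c_j=\max_iA_{ij}$. Agent $j$ can locally replace $x_j$ by $c_jx_j$, $A_{ij}$ by $A_{ij}/c_j$, and $w_j$ by $w_jc_j^{\alpha-1}$. This preserves $Ax$, and it preserves $p_\alpha$ up to an additive constant. From now on we assume that
\[
\max_iA_{ij}=1\quad\text{for every }j.
\]
Then every feasible $x$ satisfies $x\le\one$, the vector $\one/\Delta$ is feasible, and $m\le n\Delta$.

The agents know $\Delta$ and two positive numbers $w^+\ge\max_jw_j$ and $w^-\le W/n$, and we set $\omega=w^+/w^-$. The parameters used in \cite{MSZ} allow $\Delta=\max\{m,n\}$ and $\omega=R_wA_{\max}^{|1-\alpha|}$, which gives $L=O(L_0)$. If the largest normalized weight is known, one may take $\omega=n$, and then $L$ depends on neither $R_w$ nor $A_{\max}$.

\paragraph{KKT Conditions.}
A vector $x>0$ with $Ax\le b$ maximizes $p_\alpha$ under the capacities $b$ if there is a $y\ge0$, supported on the tight constraints, with $w_jx_j^{-\alpha}=\sum_iA_{ij}y_i$ for all $j$.

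\paragraph{Model of Distributed Computation.}
Agent $j$ knows $w_j$, column $j$ of $A$, and the global parameters. Its only memory is $x_j$. When it updates, it reads the slack, or equivalently the \emph{load} $\ell_i(x)=(Ax)_i$, of each constraint with $A_{ij}>0$. The initial state $x^0\ge0$ is arbitrary.

As in \cite{MSZ}, the agents work at the same speed. For the analysis we divide time into rounds in which each agent updates once, and write $x^t$ for the state after round $t$. In the \emph{synchronous} model, all readings in round $t+1$ are the loads of $x^t$.

In the \emph{asynchronous} model with known integer delay bound $D\ge1$, call $z$ a \emph{snapshot} of round $t+1$ if
\[
z_k\in\{x_k^{t+1-D},\dots,x_k^{t},x_k^{t+1}\}\quad\text{for all }k .
\]
For $t\ge D$, the reading $\tilde\ell_{ij}$ of constraint $i$ by agent $j$ in round $t+1$ is $\ell_i(z)$, where an adversary chooses the snapshot $z$ separately for each $i$, $j$, and $t$. Earlier readings are arbitrary non-negative numbers. Every allocation that occurs during a round is one of its snapshots. The case $D=1$ covers agents who read current slacks and update in an arbitrary order, which may change from round to round.

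\section{Algorithm}\label{sec:alg}

Figure~\ref{fig} shows the rule that each agent applies forever. All agents use the same variant of line~2.

\begin{figure}[ht]
\hrule\medskip
\textsc{FairScale}$(\eps)$, one update of agent $j$:
\begin{enumerate}
\item Read the loads $\tilde\ell_{ij}$. Set $\tilde q_j=C\sum_iA_{ij}\tilde\ell_{ij}^{\,\kappa}$ and $\tilde\xi_j=x_j^\alpha\tilde q_j/w_j$.
\item \emph{Full step (synchronous model):} if $x_j>0$, set $x_j\leftarrow x_j\,\tilde\xi_j^{-1/(\kappa+\alpha)}$.\\
\emph{Damped step (asynchronous model):} set $x_j\leftarrow x_j\exp\big(\beta(1-\min\{\tilde\xi_j,2\})\big)$.
\item Set $x_j\leftarrow\min\{1,\max\{x_j,\delta_j\}\}$.
\end{enumerate}
\hrule
\caption{The update rule.}\label{fig}
\end{figure}

The parameters are
\begin{gather*}
C=6w^+(8\Delta)^{\ua},\qquad \kappa=\frac4\eps\ln\frac{8C\Delta^2}{\eps w^-},\qquad \theta=\frac{\ua}{\kappa+\ua},\\
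\delta_j=\theta\Big(\frac{w_j}{C\Delta}\Big)^{1/\alpha},\qquad \gamma=\frac1{100},\qquad \beta=\frac{\gamma}{D(\kappa+\ua)} .
\end{gather*}
We assume that $\alpha\ge\alpha_0:=\eps/(4\ln(8\Delta))$. For smaller $\alpha$ the agents run the rule with $\alpha_0$ in place of $\alpha$, as justified by Lemma~\ref{lem:small}. The definitions give
\begin{equation}\label{eq:par}
16\ua\le\frac{4\ua\ln(8\Delta)}{\eps}\le\kappa\le\frac{12\ua L}{\eps},\qquad \kappa\la\ge1,\qquad
\Big(\frac{w_j}{C}\Big)^{1/\ua}\le\frac1{8\Delta},\qquad \delta_j\le\frac{\theta}{8\Delta}.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

We first state the three theorems. We then establish the facts about feasibility and the potential that both variants need, and prove the theorems in turn.

\paragraph{Main Results.}
The first two theorems, together with Lemma~\ref{lem:small} when $\alpha<\alpha_0$, imply Theorem~\ref{thm:main}.

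\begin{theorem}[Synchronous updates]\label{thm:sync}
With the full step and any $x^0\ge0$, the vector $x^t$ is feasible for all $t\ge1$. It is $\eps$-approximate for all
\[
t\ \ge\ 2+\Big(1+\frac\kappa\alpha\Big)\ln\frac{4\kappa}{\alpha\eps},
\]
and this threshold is $O\big(\frac{L}{\la\,\eps}\ln\frac L\eps\big)$.
\end{theorem}

\begin{theorem}[Asynchronous updates]\label{thm:async}
With the damped step and any $x^0\ge0$, every snapshot of every round after the first $O\big(\frac{D\,\ua^2L^2}{\la\,\eps}\big)$ rounds is feasible and $\eps$-approximate.
\end{theorem}

For the lower bound, let $I(w,w')$ be the instance with the single constraint $x_1+x_2+x_3+x_4\le1$ and weights $(w,w,w',w')$, where $w,w'\in[1,R]$. On these instances, a deterministic memoryless rule shared by all agents is a map $x_j\leftarrow F(x_j,w_j,\ell)$, where $\ell$ is the load. The function $F$ may depend on $\alpha$, $\eps$, and $R$. Call the rule \emph{regular} if the following hold on each instance:
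\begin{enumerate}
\item[(i)] the simultaneous update has exactly one positive fixed point, and this point is $\eps$-approximate;
\item[(ii)] $F$ is continuously differentiable near each triple $(x_j,w_j,\ell)$ of the fixed point, and $\partial F/\partial\ell\le0$ at these triples.
\end{enumerate}
The \emph{contraction factor} on an instance is the spectral radius of the Jacobian of the simultaneous update at the fixed point.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
Let $\alpha>0$, $\eps<\la/40$, and $R\ge9^\alpha$. Every regular rule has contraction factor greater than $1-400\,\alpha\eps/\ln R$ on some instance $I(w,w')$. The full step is regular, and if also $R\ge1/\eps$, its contraction factor is $1-\Omega(\alpha\eps/\ln R)$ on all these instances.
\end{theorem}

\paragraph{Feasibility.}
We use the following functions of $x$, omitting the argument when it is clear:
\[
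y_i=C\ell_i^\kappa,\quad q_j=\sum_iA_{ij}y_i,\quad a_j=w_jx_j^{-\alpha},\quad v_j=a_jx_j,\quad \xi_j=\frac{q_j}{a_j},\quad \sigma_{ij}=\frac{A_{ij}x_j}{\ell_i}.
\]
Thus $y_i$ is the price of constraint $i$, $q_j$ is the unit price paid by agent $j$, and $\sigma_{ij}$ is the share of agent $j$ in constraint $i$. Let $T(x)$ be the result of the full step before line~3. That is, $T(x)_j=0$ if $x_j=0$, and otherwise
\begin{equation}\label{eq:T}
T(x)_j^{\kappa+\alpha}\,q_j(x)=w_jx_j^\kappa .
\end{equation}

\begin{lemma}\label{lem:feas}
For every $x\ge0$, all loads of the coordinatewise maximum $\max\{T(x),\delta\}$ are less than $1$. If $x$ is feasible and $x\ge\delta$, then $T(x)\ge\delta$.
\end{lemma}
\begin{proof}
Let $x'=T(x)$ and suppose that $A_{ij}x_j>0$. Since $q_j\ge A_{ij}C\ell_i^\kappa$, equation \eqref{eq:T} gives
\[
(A_{ij}x_j')^\kappa\cdot A_{ij}(x_j')^\alpha\le\frac{w_j}{C}\,\sigma_{ij}^\kappa .
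\]
A row with $A_{ij}=1$ shows that $x_j'\le1$. Hence $A_{ij}(x'_j)^\alpha\ge(A_{ij}x'_j)^{\ua}$ in every row. By \eqref{eq:par} and the AM--GM inequality,
\[
A_{ij}x'_j\le\sigma_{ij}^{1-\theta}(8\Delta)^{-\theta}\le(1-\theta)\sigma_{ij}+\frac{\theta}{8\Delta}.
\]
Summing over $j$ gives $\ell_i(x')\le1-7\theta/8$. The thresholds $\delta_j$ add at most $\theta/8$ to this load.

If $x$ is feasible, then $q_j\le C\Delta$. If also $x\ge\delta$, then $(x'_j)^{\kappa+\alpha}\ge\delta_j^\kappa w_j/(C\Delta)\ge\delta_j^{\kappa+\alpha}$.
\end{proof}

\paragraph{Potential.}
Define
\[
\Phi(x)=p_\alpha(x)-\frac{C}{\kappa+1}\sum_i\ell_i(x)^{\kappa+1},\qquad\text{so that}\qquad \frac{\partial\Phi}{\partial x_j}=a_j-q_j=a_j(1-\xi_j).
\]
This function is strictly concave and tends to $-\infty$ as $\|x\|\to\infty$. Its $j$th partial derivative tends to $+\infty$ as $x_j\to0$. It therefore has a unique maximizer $\hat x>0$, which is the only positive vector with $\xi_j=1$ for all $j$. Hats denote values at $\hat x$. Since $T(\hat x)=\hat x$, Lemma~\ref{lem:feas} shows that $\hat x$ is feasible. Let
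\[
V=\sum_j\hat v_j=\sum_j\hat x_j\hat q_j=\sum_i\hat y_i\hat\ell_i,\qquad \mu_j=\frac{\hat v_j}{V},\qquad s_j=\frac{x_j}{\hat x_j}.
\]
We write $\E$ for the average over $j$ with weights $\mu_j$, and $\|s\|_c=\E[s^c]^{1/c}$ for the corresponding power mean. Then
\begin{equation}\label{eq:ratio}
M_\alpha(x)/M_\alpha(\hat x)=\|s\|_{1-\alpha}.
\end{equation}

\begin{lemma}\label{lem:eq}
The vector $\hat x$ is $(\eps/2)$-approximate, and $V\ge nw^-/(2\Delta)$.
\end{lemma}
\begin{proof}
Let $Y=\sum_i\hat y_i$. Every feasible $z$ satisfies $\sum_j\hat q_jz_j=\sum_i\hat y_i\ell_i(z)\le Y$. Taking $z=\one/\Delta$ and using $\hat q_j=w_j\hat x_j^{-\alpha}\ge w_j$ gives $Y\ge nw^-/\Delta$.

A constraint with load below $e^{-\eps/4}$ has price at most
\begin{equation}\label{eq:loose}
Ce^{-\kappa\eps/4}=\frac{\eps w^-}{8\Delta^2}.
\end{equation}
As $m\le n\Delta$, such constraints contribute at most $\eps Y/8$ to $Y$. Hence $V\ge e^{-\eps/4}(1-\eps/8)Y\ge e^{-\eps/2}Y$, which implies the bound on $V$. Finally, \eqref{eq:ratio} gives
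\[
\frac{M_\alpha(x^*)}{M_\alpha(\hat x)}\le\E\Big[\frac{x^*}{\hat x}\Big]=\frac1V\sum_j\hat q_jx_j^*\le\frac YV\le e^{\eps/2}.\qedhere
\]
\end{proof}

Let $B=\theta^{-\alpha}C\Delta$. For every feasible $x\ge\delta$, the definition of $\delta_j$ and Lemma~\ref{lem:eq} give
\begin{equation}\label{eq:B}
a_j\le B,\qquad q_j\le B,\qquad nB/V\le\theta^{-\alpha}e^{\kappa\eps/4}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sync}}

For $x>0$, let $\rho_j=q_j/\hat q_j$, so that $\xi_j=s_j^\alpha\rho_j$. The total payment, relative to its equilibrium value, is
\[
N(x)=\frac1V\sum_jx_jq_j=\E[s\rho]=\frac{\sum_i\ell_i^{\kappa+1}}{\sum_i\hat\ell_i^{\kappa+1}} .
\]
We have $\E[s]=\frac CV\sum_i\hat\ell_i^\kappa\ell_i$ and $\E[\rho]=\frac CV\sum_i\ell_i^\kappa\hat\ell_i$. H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
\E[s]\le N^{1/(\kappa+1)},\qquad \E[\rho]\le N^{\kappa/(\kappa+1)} .
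\end{equation}

\begin{lemma}\label{lem:pay}
For every $x>0$ we have $N(T(x))\le1$.
\end{lemma}
\begin{proof}
Primes denote values at $x'=T(x)$. Apply the log-sum inequality first to $q'_j=\sum_iA_{ij}y'_i$ and then to $\ell'_i=\sum_jA_{ij}x'_j$:
\[
\sum_jx'_jq'_j\ln\frac{q'_j}{q_j}\le\sum_{i,j}x'_jA_{ij}y'_i\ln\frac{y'_i}{y_i}
=\kappa\sum_iy'_i\,\ell'_i\ln\frac{\ell'_i}{\ell_i}\le\kappa\sum_jx'_jq'_j\ln\frac{x'_j}{x_j}.
\]
By \eqref{eq:T}, $\xi'_j=(q'_j/q_j)(x_j/x'_j)^\kappa$. So the inequality says that $\sum_jx'_jq'_j\ln\xi'_j\le0$.

For the rest of the proof, $s,\rho,\xi$, and $N$ are evaluated at $x'$. Let $\E_\nu$ be the average with weights $\nu_j=\mu_js_j\rho_j/N$, which are proportional to $x'_jq'_j$. We have shown that $\E_\nu[\ln(1/\xi)]\ge0$.

If $\alpha\le1$, Jensen's inequality and \eqref{eq:holder} give
\[
0\le\ln\E_\nu[1/\xi]=\ln\frac{\E[s^{1-\alpha}]}{N}\le\ln\frac{\E[s]^{1-\alpha}}{N}\le-\frac{\kappa+\alpha}{\kappa+1}\ln N .
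\]
If $\alpha>1$, write $1/\xi=(s\rho)^{-1}(1/s)^{\alpha-1}$ and apply Jensen's inequality to each factor:
\[
0\le\ln\E_\nu\Big[\frac1{s\rho}\Big]+(\alpha-1)\ln\E_\nu\Big[\frac1s\Big]
=-\ln N+(\alpha-1)\ln\frac{\E[\rho]}{N}\le-\frac{\kappa+\alpha}{\kappa+1}\ln N .
\]
In both cases $N\le1$.
\end{proof}

Define $\Psi(x)=\frac1\alpha\ln\E[s^{-\alpha}]$ and $\lambda=\kappa/(\kappa+\alpha)$.

\begin{lemma}\label{lem:contract}
If $x>0$ and $N(x)\le1$, then $\Psi(T(x))\le\lambda\Psi(x)$.
\end{lemma}
\begin{proof}
Let $s'=T(x)/\hat x$. Dividing \eqref{eq:T} by the same identity at $\hat x$ gives $(s'_j)^{\kappa+\alpha}=s_j^\kappa/\rho_j$. Thus $(s'_j)^{-\alpha}=(s_j^{-\alpha})^\lambda\rho_j^{1-\lambda}$. By H\"older's inequality and \eqref{eq:holder},
\[
\E[(s')^{-\alpha}]\le\E[s^{-\alpha}]^\lambda\,\E[\rho]^{1-\lambda}\le\E[s^{-\alpha}]^\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sync}]
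By Lemma~\ref{lem:feas}, for every $t\ge1$ the vector $x^t$ is feasible, $x^t\ge\delta$, and $x^{t+1}=T(x^t)$. By Lemma~\ref{lem:pay}, $N(x^t)\le1$ for $t\ge2$. At $x^2$ we have $\E[s^{-\alpha}]=\sum_ja_j\hat x_j/V\le nB/V$, so \eqref{eq:B} gives
\[
\Psi(x^2)\le\ln\Big(1+\frac\kappa\ua\Big)+\frac{\kappa\eps}{4\alpha}\le\frac{2\kappa}\alpha .
\]
Lemma~\ref{lem:contract} now yields
\begin{equation}\label{eq:rate}
\Psi(x^t)\le\frac{2\kappa}{\alpha}\,\lambda^{t-2}\qquad(t\ge2).
\end{equation}
For $t$ as in the theorem, the right-hand side is at most $\eps/2$. Since $\|s\|_{1-\alpha}\ge\|s\|_{-\alpha}=e^{-\Psi}$, equation \eqref{eq:ratio} and Lemma~\ref{lem:eq} show that $x^t$ is $\eps$-approximate. The asymptotic form of the bound follows from $\kappa/\alpha\le12L/(\la\eps)$ and $1/\la\le4L/\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:async}}

We first show that the damped step reaches feasibility and that line~3 then has no effect. Next we bound the error in the readings by the agents' recent movement. Two progress inequalities then combine into a quantity that decreases geometrically.

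After the first round, every $x_j$ lies in $[\delta_j,1]$ and changes by a factor within $e^{\pm\beta}$ per round. So for $t\ge D$, every snapshot of round $t+1$ is coordinatewise within a factor $e^{\pm\beta D}$ of $x^t$. Note that $\beta D\le1/(100\kappa)$.

\begin{lemma}\label{lem:afeas}
Let $t\ge t_1:=D+\lceil4\ln(2\Delta)/\beta\rceil$. Then all snapshots of round $t+1$ are feasible, and line~3 has no effect in that round.
\end{lemma}
\begin{proof}
Let $t\ge D$, and suppose that $\ell_i(x^t)\ge e^{-1/(2\kappa)}$. All readings of constraint $i$ are then at least $e^{-1/\kappa}$. An agent with $A_{ij}x_j\ge1/(8\Delta)$ has
\[
\tilde\xi_j\ge\frac{A_{ij}x_j^\alpha C}{e\,w_j}\ge\frac{(8\Delta)^{-\ua}C}{e\,w_j}>2 .
\]
It also has $x_j\ge\delta_j/\theta$, so its variable is multiplied by exactly $e^{-\beta}$. The other agents contribute at most $1/8\le\ell_i(x^t)/4$ to the load. The load is therefore multiplied by at most $\frac34e^{-\beta}+\frac14e^\beta\le e^{-\beta/4}$.

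A load below $e^{-1/(2\kappa)}$ grows by a factor of at most $e^\beta$. In either case,
\[
\ell_i(x^{t+1})\le\max\{e^{-\beta/4}\ell_i(x^t),\ e^{-1/(4\kappa)}\}.
\]
Since $\ell_i(x^D)\le\Delta$, we get $\ell_i(x^t)\le e^{-1/(4\kappa)}$ for $t\ge t_1$. Hence all snapshots are feasible and $e^\beta x_j^t\le1$. Moreover $\tilde q_j\le C\Delta$, so an agent decreases its variable only if $x_j>(w_j/(C\Delta))^{1/\alpha}=\delta_j/\theta$. It then stays above $\delta_j$.
\end{proof}

For $t\ge t_1$ we can thus write $x_j^{t+1}=x_j^te^{\beta d_j^t}$, where $d_j^t=1-\min\{\tilde\xi_j,2\}\in[-1,1]$. We measure movement by
\[
Q_t=\sum_jv_j(x^t)\max\{1,\xi_j(x^t)\}\,(d_j^t)^2,\qquad \bar Q_t=\frac1D\sum_{u=t+1-D}^tQ_u .
\]
We measure the distance to $\hat x$ by
\[
G(x)=\Phi(\hat x)-\Phi(x),\qquad K(x)=\sum_j\hat v_j\varphi(s_j),\qquad\text{where }\ \varphi(s)=\int_1^s\tau^{-\alpha-1}(\tau-1)\,d\tau\ge0 .
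\]
In the next three lemmas, $t\ge t_2:=t_1+D$, and quantities without a time index refer to time $t$. Because $\beta D(\kappa+\ua)=\gamma$, we have the following stability property:
\begin{equation}\label{eq:stable}
\begin{gathered}
\text{if every coordinate of $x$ changes by a factor within $e^{\pm\beta D}$,}\\
\text{then $a_j$, $v_j$, and $x_jq_j=v_j\xi_j$ change by factors within $e^{\pm\gamma}$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:stale}
The relative errors $r_j=|\tilde q_j/q_j-1|$ satisfy $r_j\le2\gamma$ and
\[
\sum_jx_jq_jr_j^2\le5\gamma^2\bar Q,\qquad \sum_j\hat x_jq_jr_j^2\le\gamma^2(10\bar Q+\la G).
\]
\end{lemma}
\begin{proof}
Let $h_k=\sum_{u=t+1-D}^t|d_k^u|\le D$ and $\eta_i=2\kappa\beta\sum_k\sigma_{ik}h_k\le2\gamma$. A snapshot $z$ has $|z_k/x_k-1|\le1.1\beta h_k$. Hence $|\tilde\ell_{ij}/\ell_i-1|\le0.55\eta_i/\kappa$, and
\[
\big|(\tilde\ell_{ij}/\ell_i)^\kappa-1\big|\le e^{0.55\eta_i}-1\le\eta_i .
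\]
It follows that $q_jr_j\le\sum_iA_{ij}y_i\eta_i$. So $r_j\le2\gamma$, and by Cauchy--Schwarz, $q_jr_j^2\le\sum_iA_{ij}y_i\eta_i^2$. The two sums in the lemma are therefore at most $\sum_iy_i\ell_i\eta_i^2$ and $\sum_iy_i\hat\ell_i\eta_i^2$, respectively.

For the first, Jensen's inequality, the bound $h_k^2\le D\sum_u(d_k^u)^2$, and \eqref{eq:stable} give
\[
\sum_iy_i\ell_i\eta_i^2\le4\kappa^2\beta^2\sum_kx_kq_kh_k^2\le4e^\gamma(\kappa\beta D)^2\bar Q\le5\gamma^2\bar Q .
\]
In the second, the constraints with $\hat\ell_i\le2\ell_i$ contribute at most $10\gamma^2\bar Q$. To bound the others, use $\nabla\Phi(\hat x)=0$ and the concavity of $p_\alpha$ to obtain
\[
G\ge\sum_i\Big(\frac{C\ell_i^{\kappa+1}-C\hat\ell_i^{\kappa+1}}{\kappa+1}-\hat y_i(\ell_i-\hat\ell_i)\Big).
\]
Every term is non-negative. If $\ell_i<\hat\ell_i/2$, the $i$th term is at least $\hat y_i\hat\ell_i/4$, while $y_i\hat\ell_i\eta_i^2\le4\gamma^22^{-\kappa}\hat y_i\hat\ell_i$. By \eqref{eq:par}, these constraints contribute at most $16\cdot2^{-\kappa}\gamma^2G\le\gamma^2G/\kappa\le\gamma^2\la G$.
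\end{proof}

\begin{lemma}\label{lem:G}
$G(x^{t+1})\le G-\beta(0.46\,Q-0.02\,\bar Q)$.
\end{lemma}
\begin{proof}
Consider $\Phi$ along the path $x_j(\tau)=x_je^{\tau\beta d_j}$, $\tau\in[0,1]$. With $v,y,\ell$, and $\sigma$ evaluated at $x(\tau)$, its second derivative is
\[
\beta^2(1-\alpha)\sum_jv_jd_j^2-\beta^2\sum_iy_i\ell_i\Big(\kappa\Big(\sum_k\sigma_{ik}d_k\Big)^2+\sum_k\sigma_{ik}d_k^2\Big).
\]
By Jensen's inequality and \eqref{eq:stable}, this is at least $-\beta^2(\kappa+\ua)e^\gamma Q\ge-2\beta\gamma Q$. Therefore
\[
\Phi(x^{t+1})-\Phi(x)\ge\beta\sum_jv_j(1-\xi_j)d_j-\beta\gamma Q .
\]
The definition of $d_j$ and the bound $r_j\le2\gamma$ give
\[
(1-\tilde\xi_j)d_j\ge\tfrac12\max\{1,\tilde\xi_j\}d_j^2\ge(\tfrac12-\gamma)\max\{1,\xi_j\}d_j^2 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:stale}, replacing $\xi_j$ by $\tilde\xi_j$ changes the sum by at most
\[
\sum_jx_jq_jr_j|d_j|\le(5\gamma^2\bar Q\,Q)^{1/2}\le2\gamma(Q+\bar Q).
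\]
So $\Phi$ increases by at least $\beta\big((\frac12-4\gamma)Q-2\gamma\bar Q\big)$.
\end{proof}

We need two facts about $K$. The first is
\begin{equation}\label{eq:phi}
\frac{s^{-\alpha}(s-1)^2}{\max\{1,s\}}\le2\ua\,\varphi(s)\qquad(s>0).
\end{equation}
For $s\ge1$ this follows from $\varphi(s)\ge s^{-\alpha-1}(s-1)^2/2$. For $s<1$, note that both sides vanish at $1$, and that the derivative of the left-hand side has absolute value $s^{-\alpha-1}(1-s)(\alpha(1-s)+2s)\le-2\ua\varphi'(s)$.

For the second, differentiation shows that $\alpha\varphi(s)=f_\alpha(s)+s^{-\alpha}(1-s)-f_\alpha(1)$. Hence $\alpha K=p_\alpha(x)+\langle\nabla p_\alpha(x),\hat x-x\rangle-p_\alpha(\hat x)$. Since the penalty in $\Phi$ is convex, we obtain
\begin{equation}\label{eq:strong}
\langle\nabla\Phi(x),\hat x-x\rangle\ge G+\alpha K .
\end{equation}

\begin{lemma}\label{lem:K}
$K(x^{t+1})\le K-0.9\beta(G+\alpha K)+\beta(2Q+0.15\,\bar Q/\la)$.
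\end{lemma}
\begin{proof}
We expand $K$ along the same path. Its second derivative is $\beta^2\sum_j\hat v_jd_j^2\big((1-\alpha)s_j^{1-\alpha}+\alpha s_j^{-\alpha}\big)$, with $s$ evaluated at $x(\tau)$. We have $\hat v_js_j^{1-\alpha}=v_j$. Also $s^{-\alpha}\le2s^{1-\alpha}+8\ua\varphi(s)$, which is trivial for $s\ge1/2$ and follows from \eqref{eq:phi} otherwise. Bound $1-\alpha$ by $1$, move to $\tau=0$ using \eqref{eq:stable}, and apply these two facts. The second derivative is then at most $\beta^2\ua e^\gamma(3Q+8\alpha K)$. As $\beta\ua\le\gamma$,
\begin{equation}\label{eq:Ktaylor}
K(x^{t+1})-K\le\beta\sum_ja_j(x_j-\hat x_j)d_j+\beta\gamma(2Q+5\alpha K).
\end{equation}
Split the sum into three parts according to
\[
d_j=(1-\xi_j)+(\xi_j-2)_++\big(\min\{\xi_j,2\}-\min\{\tilde\xi_j,2\}\big).
\]
By \eqref{eq:strong}, the first part is at most $-(G+\alpha K)$.

If $\xi_j>2$, then $\tilde\xi_j\ge1.96$ and $d_j^2\ge0.92$. So the second part is at most $\sum_jv_j(\xi_j-2)_+\le1.1Q$.

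The last bracket has absolute value at most $r_j\min\{\xi_j,2\}\le r_j\sqrt{2\xi_j}$. By Cauchy--Schwarz, \eqref{eq:phi}, and Lemma~\ref{lem:stale}, the third part is at most
\begin{align*}
\Big(\sum_j\frac{a_j(x_j-\hat x_j)^2}{\max\{x_j,\hat x_j\}}\Big)^{1/2}\Big(2\sum_j(x_j+\hat x_j)q_jr_j^2\Big)^{1/2}
&\le2\gamma\big(\ua K\,(15\bar Q+\la G)\big)^{1/2}\\
&\le\gamma\big(\alpha K+G+15\bar Q/\la\big),
\end{align*}
where the last step uses $\ua\,\la=\alpha$. Substituting the three bounds into \eqref{eq:Ktaylor} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:async}]
For $t\ge t_2$, let $S_t=\sum_{u=t+1-D}^{t-1}\frac{u+D-t}{D}Q_u$. Then $S_{t+1}-S_t=Q_t-\bar Q_t$ and $0\le S_t\le D\bar Q_t$. Define
\[
\Lambda_t=\la K(x^t)+6G(x^t)+\tfrac12\beta S_t .
\]
Lemmas~\ref{lem:G} and~\ref{lem:K} give
\[
\Lambda_{t+1}-\Lambda_t\le-0.9\beta\la(G+\alpha K)-0.26\beta Q_t-0.23\beta\bar Q_t\le-0.15\beta\la\,\Lambda_t ,
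\]
where the last step uses $\alpha\ge\la$ and $\beta S_t\le\bar Q_t$. By \eqref{eq:B} and \eqref{eq:strong}, $G+\alpha K\le nB$ and $Q_u\le nB$. Hence $\Lambda_{t_2}\le7nB$, and
\[
\frac{K(x^t)}{V}\le\frac7\la\,\theta^{-\alpha}e^{\kappa\eps/4}\,e^{-0.15\beta\la(t-t_2)} .
\]
Both $\ln(1/\theta)$ and $\ln(1/\la)$ are $O(L)$, and $\kappa\eps=O(\ua L)$. So $K(x^t)/V\le\eps^2/(128\ua)$ holds at all times after
\[
t_2+O\Big(\frac{\ua L}{\beta\la}\Big)=O\Big(\frac{D\,\ua^2L^2}{\la\,\eps}\Big)
\]
rounds.

Fix such a time, and let $x=x^t$ and $H=\E[s^{-\alpha}]$. We claim that $M_\alpha(x)\ge e^{-\eps/4}M_\alpha(\hat x)$. If $H\le1$, then $\|s\|_{1-\alpha}\ge\|s\|_{-\alpha}\ge1$, and the claim follows from \eqref{eq:ratio}. Otherwise, Cauchy--Schwarz and \eqref{eq:phi} give
\[
H-\E[s^{1-\alpha}]\le\E[s^{-\alpha}(1-s)_+]\le(2\ua HK/V)^{1/2}\le\eps H/8 .
\]
The ratio $M_\alpha(\hat x)/M_\alpha(x)$ is the power mean of order $1-\alpha$ of the numbers $1/s_j$, with weights proportional to $v_j$. It is at most their arithmetic mean, which is $H/\E[s^{1-\alpha}]\le(1-\eps/8)^{-1}\le e^{\eps/4}$. This proves the claim.

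Every snapshot of round $t+1$ is feasible by Lemma~\ref{lem:afeas}, and is coordinatewise at least $e^{-\beta D}x\ge e^{-\eps/4}x$. By the claim and Lemma~\ref{lem:eq}, it is $\eps$-approximate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We show that a rapidly contracting rule can lower an agent's equilibrium allocation by a constant only if the load rises noticeably. Raising the two weights in turn then forces the load to rise many times, although it must stay within $\eps$ of $1$.

Fix a regular rule. By uniqueness and symmetry, its fixed point on $I(w,w')$ has the form $(x,x,z,z)$. Let $\ell=2x+2z$.

\begin{lemma}\label{lem:shares}
Let $\eps<\la/40$. If $w'=w$, then $x=z=\ell/4$ and $e^{-\eps}\le\ell\le1$. If $w'=9^\alpha w$, then $z>3/10$ and $x<1/5$.
\end{lemma}
\begin{proof}
The first statement follows from symmetry, since the optimum is $\one/4$.

In the second case, $x^*=(1,1,9,9)/20$. The ratio of $M_\alpha$ at the fixed point to $M_\alpha(x^*)$ is the power mean of order $1-\alpha$ of the coordinate ratios $u_j$, with weights $x_j^*$. Feasibility gives $\sum_jx_j^*u_j\le1$. Put $c=\la/2$. Taylor's theorem gives
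\[
u^{1-c}\le1+(1-c)(u-1)-\tfrac12c(1-c)(1-u)_+^2\qquad(u>0).
\]
If $z\le3/10$, then $u_3=u_4\le2/3$, and so $\sum_jx_j^*u_j^{1-c}\le1-c(1-c)/20$. The power mean of order $1-c\ge1-\alpha$ is then at most $e^{-c/20}<e^{-\eps}$, contradicting (i). Thus $z>3/10$, and feasibility gives $x<1/5$.
\end{proof}

\begin{lemma}\label{lem:slope}
Suppose that the contraction factor is at most $1-g$ on all instances, where $g>0$. Hold the weight of one pair fixed and change the weight of the other. If the fixed-point allocation of each agent in the former pair falls by $\zeta>0$, then the fixed-point load rises by at least $g\zeta/4$.
\end{lemma}
\begin{proof}
At a fixed point, let $g_j=1-\partial F/\partial x$ and $b_j=-\partial F/\partial\ell\ge0$, evaluated at the triple of agent $j$. The Jacobian is $J=\operatorname{diag}(1-g_j)-b\one^{\top}$. The vectors $(1,-1,0,0)$ and $(0,0,1,-1)$ are eigenvectors with eigenvalues $1-g_1$ and $1-g_3$. Hence $g_j\ge g$ for all $j$. Since $\operatorname{tr}J\ge-4$, we also have $b_1+b_3\le4$.

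As $1$ is not an eigenvalue of $J$, the implicit function theorem and uniqueness show that the fixed point depends continuously on the weights. Say that $w$ is held fixed. As $w'$ moves between its two values, $(x,\ell)$ traces a path in the set
\[
Z=\{(x,\ell):\ F\text{ is $C^1$ near }(x,w,\ell),\ F(x,w,\ell)=x,\ \partial F/\partial x<1\}.
\]
By the implicit function theorem, $Z$ is a one-dimensional manifold on which $\ell$ is a local coordinate. So $\ell$ is strictly monotone along each connected component, and the component containing the path is the graph $x=\chi(\ell)$ of a $C^1$ function on an interval. The path visits every point of this graph between its endpoints. At each such point, $\chi'=-b_1/g_1\in[-4/g,0]$. The mean value theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $g=400\alpha\eps/\ln R$, and suppose that all contraction factors are at most $1-g$. Change the weights in two moves:
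\[
(w,w)\ \to\ (w,9^\alpha w)\ \to\ (9^\alpha w,9^\alpha w).
\]
We apply Lemmas~\ref{lem:shares} and~\ref{lem:slope}. In the first move, $x$ falls from at least $e^{-\eps}/4$ to below $1/5$, so the load rises. In the second, $z$ falls from above $3/10$ to at most $1/4$, so the load rises by at least $g/80$.

Starting from $w=1$, we can repeat this $\lfloor\ln R/(\alpha\ln9)\rfloor\ge\ln R/(4.4\alpha)$ times. The load rises by at least $g\ln R/(352\alpha)>\eps$ in total. But it starts and ends in $[e^{-\eps},1]$, which is a contradiction.

Now run the full step with $\Delta=4$, $w^+=R$, and $w^-=1$. By Lemma~\ref{lem:feas}, its only fixed point is $\hat x$, which is $\eps$-approximate by Lemma~\ref{lem:eq}. Line~3 has no effect near $\hat x$, because $\delta_j/\theta\le\hat x_j<1$. There the update is
\[
\ln x_j\leftarrow\lambda(\ln x_j-\ln\ell)+\frac{\ln(w_j/C)}{\kappa+\alpha},
\]
so the rule is regular. In logarithmic coordinates its Jacobian is $\lambda(\mathrm{Id}-\one\sigma^\top)$, where $\sigma$ is the vector of shares. The spectral radius is $\lambda=1-\alpha/(\kappa+\alpha)$. Finally, $\kappa=\frac4\eps\big(\ln(768R/\eps)+\ua\ln32\big)=O(\eps^{-1}\ln R)$ when $R\ge\max\{9^\alpha,1/\eps\}$.
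\end{proof}

\subsection{Structural Properties of the Allocations}

\paragraph{Small Values of $\alpha$.}
The next lemma is a version, in terms of $\Delta$, of the comparison between small $\alpha$ and packing LPs in \cite{MSZ}. We use it in the opposite direction.

\begin{lemma}\label{lem:small}
Let $0\le\alpha<\alpha_0$. An $\eps$-approximate solution $x$ of $(P_{\alpha_0})$ is $2\eps$-approximate for $(P_\alpha)$ with the same normalized matrix and weights. Consequently, for all $\alpha\in[0,1]$, the full step needs $O(\eps^{-2}L^2\ln(L/\eps))$ rounds and the damped step needs $O(D\eps^{-2}L^3)$ rounds.
\end{lemma}
\begin{proof}
Let $z$ maximize $M_0$ over the feasible set. Since $z\le\one$ and $M_0(z)\ge1/\Delta$,
\[
M_{\alpha_0}(z)\ge M_0(z)^{1/(1-\alpha_0)}\ge\Delta^{-2\alpha_0}M_0(z)\ge e^{-\eps/2}M_0(z).
\]
Therefore $M_\alpha(x)\ge M_{\alpha_0}(x)\ge e^{-3\eps/2}M_0(z)\ge e^{-3\eps/2}M_\alpha(x^*)$. The round bounds follow from Theorems~\ref{thm:sync} and~\ref{thm:async}, applied with accuracy $\eps/2$, because $1/\alpha_0=O(L/\eps)$.
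\end{proof}

\paragraph{Exact Fairness for a Nearby Instance.}
An $\eps$-approximate solution may treat a few agents badly, since they have little effect on the objective. Running the full step slightly longer gives a guarantee for each of them.

\begin{lemma}\label{lem:exact}
Fix $\alpha\ge\alpha_0$, and suppose that $w^-\le\min_jw_j$. After $O(\eps^{-1}L(L+\ln n))$ full steps, with a constant depending on $\alpha$, every iterate is the exact $\alpha$-fair allocation for the matrix $A$, some capacities $b_i\in[1-\eps,1]$, and some weights $w'_j\in[(1-\eps)w_j,(1+\eps)w_j]$.
\end{lemma}
\begin{proof}
For $t\ge2$, Lemma~\ref{lem:pay} and \eqref{eq:holder} give $\E[s]\le1$. Hence, for every $j$,
\[
\mu_j(s_j-1-\ln s_j)\le\E[s-1-\ln s]\le\E[-\ln s]\le\Psi(x^t).
\]
From $w_j\le\hat q_j\le C\Delta$ and $V\le nC\Delta$, we get $\mu_j\ge\frac1n\big(w^-/(C\Delta)\big)^{1+1/\alpha}$. Thus $\ln(1/\mu_j)=O(L+\ln n)$.

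Let $\zeta=\eps/(2(\kappa+\alpha))$. If $|\ln s_j|\ge\zeta$, then $s_j-1-\ln s_j\ge\zeta^2/3$. By \eqref{eq:rate}, this is impossible after the stated number of rounds. From then on, $|\ln\xi_j|\le(\kappa+\alpha)\zeta=\eps/2$ for all $j$.

If $\ell_i\ge e^{-\eps/4}$, set $b_i=\ell_i$ and $y'_i=y_i$. Otherwise set $b_i=1$ and $y'_i=0$. Let $w'_j=x_j^\alpha\sum_iA_{ij}y'_i$. By \eqref{eq:loose}, $\xi_j-\eps/8\le w'_j/w_j\le\xi_j$, so $w'$ lies in the required range. The pair $(x,y')$ satisfies the KKT conditions for the capacities $b$ and the weights $w'$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For every fixed $\alpha>0$, weighted $\alpha$-fair packing can be solved in $\widetilde O(1/\eps)$ rounds without auxiliary memory, initialization, or a global clock. Two questions remain open. First, Theorem~\ref{thm:lower} concerns the asymptotic rate of regular rules. It is not a lower bound on the time to first reach an $\eps$-approximate solution, and it does not cover discontinuous rules or agents with memory. We do not know the best convergence time for arbitrary stateless rules. Second, like \cite{MSZ}, we assume that the agents work at a common speed. It would be useful to obtain the same bound when their speeds differ and change over time.

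\end{document}
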